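# Four-index formulations have optimal size for hub location with incomplete backbone networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hub location with setup costs on the interhub edges, where a routing path may use several of these edges. We prove that every linear formulation attaining the Linear Programming bound of the standard 4-index formulation has $\Omega(n^4)$ inequalities. If its size is polynomial, it also has $\Omega(n^4/\log^2 n)$ variables. Both bounds hold for arbitrary auxiliary variables, already for equally spaced nodes on a line with unit demands. For directed fixed-charge network design, we prove that the multicommodity flow formulation has optimal size even among formulations that lose an arbitrary constant factor of its bound.

## 1. Introduction

Hub location problems (HLPs) ask where to place transshipment facilities, how to link them, and how to route origin-destination demands (commodities) through the resulting backbone network. Since the work of O'Kelly [17], they have been standard models for air, parcel and telecommunication systems. Their exact solution depends on Linear Programming (LP) bounds. Formulations with one variable per commodity and arc give very tight bounds, but have size $\Theta(n^4)$ on $n$ nodes. Much of the literature looks for smaller formulations of the same strength.

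When interhub edges are free, each commodity needs at most one of them. For this case, the 4-index formulations of Campbell [3] were strengthened by Hamacher et al. [13] and Marín et al. [16]. Ernst and Krishnamoorthy [9] reduced the number of indices to three, and García et al. [12] and Contreras and Fernández [7] reduced it to two. Fernández and Zerega [11] reinforced the supermodular inequalities of [7] with the aim of matching the 4-index bound. As the next step, they proposed extending this approach to incomplete backbones and paths with several interhub edges.

Such paths appear as soon as interhub edges have setup costs. For this setting, Alumur et al. [1] gave 3-index formulations, and de Camargo et al. [8] applied Benders decomposition to tight formulations. Fernández and Zerega [10] gave a 2-index formulation with exponentially many constraints. The same conflict between size and strength is classical in fixed-charge network design [15], where flow variables have been projected out [19] or partially aggregated [14].

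In this paper we prove that, for incomplete backbones, this conflict cannot be avoided. The following table summarizes what any linear formulation needs in order to attain the 4-index bound for all setup costs (Theorem 1).

| Number of variables | Number of inequalities required |
|---|---|
| any | $\Omega(n^4)$, which is tight |
| $o(n^4/\log^2 n)$ | not polynomially bounded |
| $O(n^3)$ | $\exp(\Omega(\sqrt n))$ |
| $O(n^2)$ | $\exp(n^{1-o(1)})$ |

If the constraints do not depend on the demands, the table also applies to approximate bounds. For example, with discount factor $0.2$ it applies to any formulation that always gives 61% of the 4-index bound. For directed network design, the quartic size is needed for every constant fraction of the bound (Theorem 2).

We know of no earlier lower bound of the order "commodities times arcs" for unrestricted formulations of these problems. Two lines of work are closest. Conforti, Di Summa and Faenza [6] bound the number of variables of polynomial-size formulations by counting facets. Their bounds are linear in the dimension, whereas ours is nearly quadratic in the number of design variables. Pelleriti and Pokutta [18] obtained the first superquadratic lower bound for the spanning tree polytope, whose flow formulation has cubic size.

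Our proof uses the factorization method of Yannakakis [22] and its approximate version [2]. From Chan et al. [4] we take the idea of combining Chang's inequality [5] with a small, randomly placed substructure. Lemma 3 is in the spirit of Razborov's argument for set disjointness [20]. The additional step is an orthogonality argument that makes the requirements of different commodities add up, for variables as well as for inequalities.

Section 2 defines the problem, and Section 3 describes the formulations that we compare. Section 4 proves the lower bound, and Section 5 applies it to network design. Section 6 concludes.

## 2. Notation and problem definition

Let $V=\{1,\dots,n\}$, and let $E$ be the set of all edges on $V$. The unit routing costs $c_{ij}$ form a metric. A hub at node $i$ costs $f_i\ge0$, and an interhub edge $e$ costs $g_e\ge0$. A commodity $r=(o,d)\in R$ has demand $w^r\ge0$.

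Access, interhub and distribution legs are weighted by fixed factors $\gamma$, $\alpha$ and $\theta$, with $0<\alpha<\min\{\gamma,\theta\}$. We put
$$\Delta=\min\{2\alpha,\ \gamma-\alpha,\ \theta-\alpha\}>0 .$$
We write $y(F)=\sum_{e\in F}y_e$ and $a^+=\max\{a,0\}$. The indicator of a statement is denoted by $[\,\cdot\,]$.

### 2.1. Problem definition

A *backbone* is a nonempty set of hubs together with a set of edges between them. A routing path for $r=(o,d)$ has the form $o-k_1-\dots-k_b-d$, where $k_1,\dots,k_b$ is a path in the backbone and $b\geq1$. We allow $k_1=o$ and $k_b=d$. Its unit cost is
$$\gamma c_{ok_1}+\alpha\sum_{a=1}^{b-1}c_{k_ak_{a+1}}+\theta c_{k_bd}.$$

The *generic hub location problem* (GHLP), so named in [10], asks for a backbone and routing paths that minimize the sum of the setup costs and the demand-weighted routing costs. We denote its optimal value by $\mathrm{opt}$.

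## 3. Formulations for the GHLP

### 3.1. The formulation with 4-index variables

Let $z_i$ and $y_e$ indicate the activated hubs and edges. For a commodity $r=(o,d)$, let $x_{rij}$ be its flow on the interhub arc $(i,j)$. Let $x^{\rm in}_{ri}$ and $x^{\rm out}_{ri}$ be the fractions that enter and leave the backbone at $i$. The standard formulation is

$$
\begin{aligned}
(GP)\quad \min\ &\sum_{i\in V} f_iz_i+\sum_{e\in E} g_ey_e+\sum_{r\in R} w^r\eta^r\\
\text{s.t. }\ &\eta^r=\gamma\sum_i c_{oi}x^{\rm in}_{ri}+\alpha\sum_{i\ne j}c_{ij}x_{rij}+\theta\sum_i c_{id}x^{\rm out}_{ri} && r\in R\\
&\sum_i x^{\rm in}_{ri}=1 && r\in R\\
&x^{\rm in}_{ri}+\sum_{j\ne i}x_{rji}=x^{\rm out}_{ri}+\sum_{j\ne i}x_{rij}\le z_i && r\in R,\ i\in V\\
&x_{rij}+x_{rji}\le y_{ij} && r\in R,\ ij\in E\\
&y_{ij}\le z_i,\quad y_{ij}\le z_j && ij\in E,
\end{aligned}
$$

with binary $z,y$ and nonnegative flows. It has $O(n^4)$ variables and constraints. We denote its LP bound by $v(GP)$.

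### 3.2. Arbitrary linear formulations

We ask of a competing formulation only that its LP value be a valid lower bound.

**Definition 1.** Fix the routing costs and the demands. A *relaxation* with $N$ variables and $m$ inequalities consists of a polyhedron $Q\subseteq\mathbb R^N$, described by $m$ inequalities and any number of equations, and affine functions $z_i,y_e,\eta$ on $\mathbb R^N$, such that
$$v(Q):=\inf_{q\in Q}\ \big\{f\cdot z(q)+g\cdot y(q)+\eta(q)\big\}\ \le\ \mathrm{opt}\qquad\text{for all } f,g\ge0 .$$
It is *demand-free* if $\eta=\sum_r w^r\eta^r$, where $Q$ and the affine functions $z,y,\eta^r$ do not depend on $w$, and $v(Q)\le\mathrm{opt}$ holds for all $f,g,w\ge0$.

The variables may have any meaning, and the coefficients may depend arbitrarily on the routing costs, as in supermodular and radius formulations. Unless the relaxation is demand-free, they may also depend on the demands, as in aggregated flow formulations. Only the setup costs are confined to the objective. Some such restriction is necessary, since otherwise one could add the single constraint "objective $\ge v(GP)$".

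**Remark 1.** We use no result of [11]. In fact, the equality of LP bounds stated there for the formulations $FZ\text{-}S$ and $HLP_{MA}$ can fail. Take the layers $\{o\},\{i_1,i_2\},\{j_1,j_2\},\{d\}$, join consecutive layers completely by unit edges, and let $c$ be the resulting distance. Let $\gamma=\theta=1$ and $\alpha=1/2$, with one unit of demand from $o$ to $d$. Let the hub costs in the four layers be $3,\frac12,0,3$.

Every path costs at least 3 once the setup costs of its hubs are added, so the bound of $HLP_{MA}$ is at least 3. In $FZ\text{-}S$ one may take $z_{i_1}=z_{i_2}=\frac14$, $z_{j_1}=z_{j_2}=1$, $y_e=\frac14$ on the four middle edges, $\eta=\frac52$, and all other variables zero. This has value $11/4$.

## 4. A lower bound on the size of strong formulations

### 4.1. Instances, cuts and backbones

Let $n=4\ell$. Split $V$ into four consecutive intervals $O,I,J,D$ of size $\ell$, called *layers*. Let $E_0$ be the set of edges between consecutive layers. All commodities belong to $O\times D$. We use two metrics:

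- the *line metric* $c_{ij}=|i-j|$;
- the *layered metric*, which is the shortest-path distance in $(V,E_0)$ with unit lengths.

For $r=(o,d)$, $X\subseteq I$ and $Y\subseteq J$, define
$$F(r,X,Y)=\{oi: i\in I\setminus X\}\ \cup\ \{ij:i\in X,\ j\in Y\}\ \cup\ \{jd:j\in J\setminus Y\}\ \cup\ (E\setminus E_0).$$

**Lemma 1.** *For either metric, every solution of the LP relaxation of $GP$ satisfies*
$$\eta^r\ge\alpha c_{od}\qquad\text{and}\qquad \eta^r+\Delta\,y(F(r,X,Y))\ge\alpha c_{od}+\Delta .$$

**Proof.** After deleting cycles, the flow of $r$ is a convex combination of routing paths. Let $L$ be the total length of one of them, including its first and last legs. Its unit cost minus $\alpha c_{od}$ equals
$$(\gamma-\alpha)c_{ok_1}+(\theta-\alpha)c_{k_bd}+\alpha(L-c_{od}).\tag{1}$$
All three terms are nonnegative, which proves the first inequality.

Suppose that (1) is smaller than $\Delta$. Distinct nodes are at distance at least 1, so $k_1=o$, $k_b=d$ and $L<c_{od}+2$. We claim that the path uses an edge of $F=F(r,X,Y)$.

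Otherwise it uses only edges of $E_0$. A step back to an earlier layer would give $L\ge c_{od}+2$ in either metric. So the path is $o-i-j-d$ with $i\in I$ and $j\in J$. Its first and last edges avoid $F$ only if $i\in X$ and $j\in Y$, and then $ij\in F$. This proves the claim.

Hence the paths of cost less than $\alpha c_{od}+\Delta$ carry a total flow of at most $y(F)$. The second inequality follows. ∎

We next define a family of backbones, depending on an integer $t$. Let $\Omega$ be the set of tuples
$$\omega=(i_1,\dots,i_t;\ j_1,\dots,j_t;\ \pi),\qquad i_a\in I,\quad j_a\in J,\quad \pi:O\cup D\to\{1,\dots,t\}.$$
Repetitions are allowed. Put
$$I_\omega=\{i_1,\dots,i_t\},\qquad J_\omega=\{j_1,\dots,j_t\},\qquad p(o)=i_{\pi(o)},\qquad p(d)=j_{\pi(d)}.$$

The backbone $\omega$ contains all edges between $I_\omega$ and $J_\omega$, and the edge from each $k\in O\cup D$ to $p(k)$. Its hubs are the endnodes of these edges. Every commodity can use the interhub path $o-p(o)-p(d)-d$, whose unit cost is the minimum possible, $\alpha c_{od}$. The number of edges of this backbone in $F(r,X,Y)$ is
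$$\kappa(r,X,Y,\omega)=[p(o)\notin X]+|X\cap I_\omega|\,|Y\cap J_\omega|+[p(d)\notin Y].\tag{2}$$

### 4.2. Nonnegative factorizations of the cut function

Fix a real number $K\ge1$, an integer $s\ge4$ and a nonempty set $R\subseteq O\times D$. Set
$$t=\lceil s^2(16K)^s\rceil,\qquad \rho=\frac1{12Kt},\qquad B=K(t^2+2).$$
Below, $\Gamma,\Gamma_1,\Gamma_2$ denote positive quantities that depend only on $K$ and $s$. For fixed $s$, they are bounded by polynomials in $K$.

As Section 4.3 will show, a strong relaxation yields an identity
$$K\kappa(r,X,Y,\omega)-1=\sum_{h=1}^{M}\lambda_h(r,X,Y)\,\sigma_h(\omega),\qquad \lambda_h,\sigma_h\ge0,\tag{3}$$
for all $r\in R$, $X\subseteq I$, $Y\subseteq J$ and $\omega\in\Omega$. Let $W$ be the linear span of the functions $\sigma_h$. The number $M$ will correspond to the inequalities of the relaxation, and $\dim W$ to its variables. In this subsection we assume (3) and bound both quantities from below.

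Delete the terms with $\lambda_h\equiv0$, and rescale the others so that $\max\lambda_h=1$. The left side of (3) is at most $B$, so $0\le\sigma_h\le B$.

Choose $X$ and $Y$ at random, including each node independently with probability $\rho$. Define
$$\mu_{hr}=\mathbb E\,\lambda_h(r,X,Y),$$
$$\varphi_{hr}(i)=\Big(1-\frac{\mathbb E[\lambda_h(r,X,Y)\mid i\in X]}{\mu_{hr}}\Big)^+,\qquad 
\psi_{hr}(j)=\Big(1-\frac{\mathbb E[\lambda_h(r,X,Y)\mid j\in Y]}{\mu_{hr}}\Big)^+ .$$
Pairs $(h,r)$ with $\mu_{hr}=0$ contribute nothing to (3) and are omitted from all sums.

The numbers $\varphi_{hr}(i),\psi_{hr}(j)\in[0,1]$ measure how strongly the multiplier $\lambda_h$ reacts to one node. The next lemma says that a frequently used multiplier reacts to few nodes. It is a one-sided, biased form of Chang's inequality, with the usual proof.

**Lemma 2.** *Let $\Lambda_{hr}=(2/\rho)\ln(1/\mu_{hr})$. Then $\sum_i\varphi_{hr}(i)^2\le\Lambda_{hr}$ and $\sum_j\psi_{hr}(j)^2\le\Lambda_{hr}$.*

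**Proof.** We drop the indices $h,r$. Let $S=\sum_i\varphi(i)^2$ and $Z=\sum_i\varphi(i)(\rho-[i\in X])$. Let $\widetilde{\mathbb E}$ denote expectation under the probability density $\lambda/\mu$.

If $\varphi(i)>0$, the event $i\in X$ has probability $\rho(1-\varphi(i))$ under this density. Hence $\widetilde{\mathbb E}Z=\rho S$. Under the original distribution,
$$\mathbb E\,e^{Z}=\prod_i e^{\rho\varphi(i)}\big(1-\rho+\rho e^{-\varphi(i)}\big)\le\exp\Big(\rho\sum_i\big(\varphi(i)-1+e^{-\varphi(i)}\big)\Big)\le e^{\rho S/2}.$$
Jensen's inequality and $\lambda\le1$ give $e^{\rho S}\le\widetilde{\mathbb E}\,e^Z\le e^{\rho S/2}/\mu$. This proves the first bound, and the second is symmetric. ∎

On the other hand, some multipliers must react to both ends of the middle edge that a commodity uses.

**Lemma 3.** *For every $r=(o,d)\in R$ and $\omega\in\Omega$,*
$$\sum_h\mu_{hr}\,\sigma_h(\omega)\le2K,\tag{4}$$
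$$\sum_h\mu_{hr}\,\varphi_{hr}(p(o))\,\psi_{hr}(p(d))\,\sigma_h(\omega)\ge\frac34 .\tag{5}$$

**Proof.** Let $P=|X\cap I_\omega|\,|Y\cap J_\omega|$. Then $0\le\mathbb EP\le t^2\rho^2$. Conditional on $p(o)\in X$, or on $p(d)\in Y$, the expectation of $P$ is at most $t\rho(1+t\rho)$.

Taking expectations in (3), the left side of (4) equals $K(2-2\rho+\mathbb EP)-1$. This is at most $2K$.

For (5), apply to both sides of (3) the linear functional
$$\mathcal L(H)=\mathbb EH-\mathbb E[H\mid p(o)\in X]-\mathbb E[H\mid p(d)\in Y].$$
It vanishes on the two indicators in (2), and $\mathcal L(-1)=1$. Thus
$$\mathcal L(K\kappa-1)=1+K\mathcal L(P)\ge1-2Kt\rho(1+t\rho)\ge\tfrac34 .$$
Write $\varphi=\varphi_{hr}(p(o))$ and $\psi=\psi_{hr}(p(d))$. Then
$$\mathcal L(\lambda_h)\le\mu_{hr}\big(1-(1-\varphi)-(1-\psi)\big)\le\mu_{hr}\,\varphi\psi,$$
where the last step uses $(1-\varphi)(1-\psi)\ge0$. Multiplying by $\sigma_h(\omega)\ge0$ and summing over $h$ gives (5). ∎

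From now on $\omega$ is uniform on $\Omega$, so all the $i_a$, $j_a$ and $\pi(k)$ are independent. For functions on $\Omega$ we use the inner product $\langle H,H'\rangle=\mathbb E_\omega HH'$ and its norm. The next lemma turns correlation with a nearly orthogonal family into both of the bounds that we need.

**Lemma 4.** *Let $\nu\in\{2,s\}$, $\varepsilon>0$ and $\emptyset\ne R'\subseteq R$, and let $T$ be a finite set. For $r\in R'$ and $\tau\in T$, let $\Psi_{r\tau}$ be functions on $\Omega$ and $u_{hr}(\tau)$ real numbers. Put $G_{r\tau}=\sum_h\mu_{hr}u_{hr}(\tau)\sigma_h$. Suppose that:*

*(i) $\sum_{r,\tau}\langle H,\Psi_{r\tau}\rangle^2\le\ell^{-\nu}\|H\|^2$ for every function $H$ on $\Omega$;*

*(ii) $\sum_\tau u_{hr}(\tau)^2\le\Lambda_{hr}^\nu$ for all $h$ and all $r\in R'$;*

*(iii) $\sum_\tau\langle G_{r\tau},\Psi_{r\tau}\rangle\ge\varepsilon$ for all $r\in R'$.*

*Then*
$$M\ge\frac{\varepsilon^2|R'|\,\ell^\nu}{\Gamma}\qquad\text{and}\qquad\dim W\ge\frac{\varepsilon^2|R'|\,\ell^\nu}{\Gamma\,\ln^\nu(2M)} .$$

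**Proof.** Since $\mu\ln^\nu(1/\mu)\le\nu^\nu$ for $0<\mu\le1$, we have
$$\mu_{hr}\Lambda_{hr}^\nu\le\Gamma_1:=(2\nu/\rho)^\nu.\tag{6}$$

*Number of terms.* Sum (iii) over $r$, and apply the Cauchy–Schwarz inequality in $(r,\tau)$ for each $h$. Using (i), (ii), (6) and $\|\sigma_h\|^2\le B\,\mathbb E_\omega\sigma_h$, we get
$$\varepsilon|R'|\le\sum_h\sum_{r,\tau}\mu_{hr}u_{hr}(\tau)\langle\sigma_h,\Psi_{r\tau}\rangle\le\sum_h\Big(\Gamma_1\sum_{r\in R'}\mu_{hr}\Big)^{1/2}\big(\ell^{-\nu}B\,\mathbb E_\omega\sigma_h\big)^{1/2}.$$
By the Cauchy–Schwarz inequality in $h$ and by (4), the right side is at most $(2KB\,\Gamma_1\ell^{-\nu}M|R'|)^{1/2}$. This gives the first bound.

*Dimension.* For fixed $r$ and $\omega$, the triangle inequality in $\mathbb R^T$ and (ii) give
$$\Big(\sum_\tau G_{r\tau}(\omega)^2\Big)^{1/2}\le\sum_h\mu_{hr}\Lambda_{hr}^{\nu/2}\sigma_h(\omega).$$
By (4), the terms with $\mu_{hr}\ge M^{-2}$ contribute at most $2K\big((4/\rho)\ln M\big)^{\nu/2}$. By (6), each of the other terms is at most $B(\Gamma_1\mu_{hr})^{1/2}\le B\,\Gamma_1^{1/2}/M$. Therefore
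$$\sum_\tau\|G_{r\tau}\|^2\le\Gamma_2\ln^\nu(2M).$$

Let $\Pi$ be the orthogonal projection onto $W$. Summing (i) over an orthonormal basis of $W$ yields $\sum_{r,\tau}\|\Pi\Psi_{r\tau}\|^2\le\ell^{-\nu}\dim W$. Since $G_{r\tau}\in W$,
$$\varepsilon|R'|\le\sum_{r,\tau}\langle G_{r\tau},\Pi\Psi_{r\tau}\rangle\le\big(|R'|\,\Gamma_2\ln^\nu(2M)\big)^{1/2}\big(\ell^{-\nu}\dim W\big)^{1/2}.$$
This gives the second bound. ∎

We now distinguish two possibilities. Either the factorization singles out the middle edge of each commodity, or it reacts to many nodes of $I_\omega$ or $J_\omega$ at once. Both require a large size.

**Proposition 1.** *Every factorization (3) satisfies*
$$M\ge\frac{|R|\,\ell^2}{\Gamma}\qquad\text{and}\qquad\dim W\ge\frac1\Gamma\min\Big\{\frac{|R|\,\ell^2}{\ln^2(2M)},\ \frac{\ell^s}{\ln^s(2M)}\Big\}.$$

**Proof.** Define
$$\bar\varphi_{hr}(\omega)=\frac1t\sum_{a=1}^t\varphi_{hr}(i_a),\qquad A_r=\mathbb E_\omega\sum_h\mu_{hr}\,\sigma_h\,\bar\varphi_{hr}.$$
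Define $\bar\psi_{hr}$ and $A'_r$ in the same way from $\psi_{hr}$ and $j_1,\dots,j_t$.

*Case 1: $A_r\le1/8$ and $A_r'\le1/8$ for all $r\in R$.* We apply Lemma 4 with $\nu=2$, $R'=R$, $T=I\times J$, $u_{hr}(i,j)=\varphi_{hr}(i)\psi_{hr}(j)$ and
$$\Psi_{rij}=\Big([p(o)=i]-\frac1t\sum_a[i_a=i]\Big)\Big([p(d)=j]-\frac1t\sum_a[j_a=j]\Big).$$
Condition (ii) follows from Lemma 2.

To check (i), let $\mathcal H_r$ be the space of functions with the following two properties:

- they depend only on $i_1,\dots,i_t$, $j_1,\dots,j_t$, $\pi(o)$ and $\pi(d)$;
- their average over $\pi(o)$ alone is zero, and so is their average over $\pi(d)$ alone.

These spaces are mutually orthogonal. Indeed, if $r$ and $r'$ have different origins, averaging over $\pi(o)$ annihilates $\mathcal H_r$ and fixes $\mathcal H_{r'}$. The same argument applies to different destinations.

The function $\Psi_{rij}$ is the orthogonal projection onto $\mathcal H_r$ of $\chi_{rij}=[p(o)=i,\ p(d)=j]$. For fixed $r$, the functions $\chi_{rij}$ are orthogonal and have squared norm $\ell^{-2}$. If $H_r$ is the projection of $H$ onto $\mathcal H_r$, Bessel's inequality gives
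$$\sum_{r,i,j}\langle H,\Psi_{rij}\rangle^2=\sum_{r,i,j}\langle H_r,\chi_{rij}\rangle^2\le\ell^{-2}\sum_r\|H_r\|^2\le\ell^{-2}\|H\|^2 .$$

To check (iii), recall that $\varphi_{hr}$ and $\psi_{hr}$ take values in $[0,1]$. Hence
$$
\begin{aligned}
\sum_{i,j}u_{hr}(i,j)\Psi_{rij}&=\big(\varphi_{hr}(p(o))-\bar\varphi_{hr}\big)\big(\psi_{hr}(p(d))-\bar\psi_{hr}\big)\\
&\ge\varphi_{hr}(p(o))\,\psi_{hr}(p(d))-\bar\varphi_{hr}-\bar\psi_{hr}.
\end{aligned}
$$
Multiply by $\mu_{hr}\sigma_h$, sum over $h$ and average over $\omega$. By (5), condition (iii) holds with $\varepsilon=\frac34-\frac18-\frac18=\frac12$. Lemma 4 gives both claims.

*Case 2: $A_r>1/8$ or $A'_r>1/8$ for some $r$.* By symmetry, assume that $A_r>1/8$. Put $\varepsilon=K(16K)^{-s}$. By (4), the weights $\mu_{hr}\sigma_h(\omega)/|\Omega|$ on the pairs $(h,\omega)$ have total mass at most $2K$. Hölder's inequality gives
$$\mathbb E_\omega\sum_h\mu_{hr}\,\sigma_h\,\bar\varphi_{hr}^{\,s}\ge\frac{A_r^s}{(2K)^{s-1}}\ge2\varepsilon .$$

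The power $\bar\varphi_{hr}^{\,s}$ is the average of $\varphi_{hr}(i_{a_1})\cdots\varphi_{hr}(i_{a_s})$ over $(a_1,\dots,a_s)\in\{1,\dots,t\}^s$. The tuples with a repeated index form a fraction at most $s^2/(2t)$, so they contribute at most $2K\cdot s^2/(2t)\le\varepsilon$. Hence there are distinct indices $a_1,\dots,a_s$ with
$$\mathbb E_\omega\sum_h\mu_{hr}\,\sigma_h\,\varphi_{hr}(i_{a_1})\cdots\varphi_{hr}(i_{a_s})\ge\varepsilon .\tag{7}$$

We apply Lemma 4 with $\nu=s$, $R'=\{r\}$, $T=I^s$ and
$$u_{hr}(\tau)=\varphi_{hr}(\tau_1)\cdots\varphi_{hr}(\tau_s),\qquad\Psi_{r\tau}=[(i_{a_1},\dots,i_{a_s})=\tau].$$
These indicators are orthogonal and have squared norm $\ell^{-s}$, which gives (i). Lemma 2 gives (ii), and (7) is (iii). After absorbing $\varepsilon^2$ into $\Gamma$, we obtain $M\ge\ell^s/\Gamma$ and $\dim W\ge\ell^s/(\Gamma\ln^s(2M))$. Since $\ell^s\ge\ell^4\ge|R|\ell^2$, both claims follow. ∎

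### 4.3. Relating size and LP bound

The next lemma is the standard factorization argument [22, 2], with the number of variables recorded as well.

**Lemma 5.** *Let $Q\ne\emptyset$ be a polyhedron with $N$ variables and $m$ inequalities. Let $\xi:\mathbb R^N\to\mathbb R^{n_0}$ be affine, and put $\mathcal P=\xi(Q)+\mathbb R_+^{n_0}$. Let $\xi^\omega\in\mathcal P$ for all $\omega\in\Omega$. Suppose that for every $(r,X,Y)$ there is an affine function that is nonnegative on $\mathcal P$ and equals $K\kappa(r,X,Y,\omega)-1$ at each $\xi^\omega$. Then (3) holds with*
$$M\le m+n_0+1\qquad\text{and}\qquad\dim W\le N+n_0+1.$$

**Proof.** The polyhedron $Q^+=\{(q,\zeta):q\in Q,\ \zeta\ge\xi(q)\}$ has $N+n_0$ variables and $m+n_0$ inequalities. For each $\omega$, choose $q^\omega$ with $(q^\omega,\xi^\omega)\in Q^+$.

By Farkas' lemma, an affine function that is nonnegative on $Q^+$ agrees there with a nonnegative combination of the constant 1 and the slacks of the inequalities. Let the $\sigma_h(\omega)$ be the values of this constant and of these slacks at $(q^\omega,\xi^\omega)$, and let the $\lambda_h$ be the multipliers. This gives (3). Each $\sigma_h$ is an affine function of the $N+n_0$ coordinates of $(q^\omega,\xi^\omega)$, which bounds $\dim W$. ∎

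**Theorem 1.** *Let $n=4\ell$ and $R=O\times D$. Let $Q$ be a relaxation of the GHLP with $N$ variables and $m$ inequalities. Suppose that one of the following holds.*

*(a) The metric is the line metric, all demands equal 1, and $v(Q)\ge v(GP)$ for all setup costs.*

*(b) The metric is the layered metric, $Q$ is demand-free, and $v(Q)\ge\beta\,v(GP)$ for all setup costs and demands, where $\beta$ is a constant with $3\alpha/(3\alpha+\Delta)<\beta\le1$.*

*Then*
$$m=\Omega(n^4).$$
*Moreover, for every fixed $\delta\in(0,1)$, if $m\le\exp(n^{1-\delta})$, then*
$$N=\Omega\!\left(\frac{n^4}{\log^2m}\right).$$
*The implied constants depend only on $\delta$ and, in case (b), on $\alpha,\gamma,\theta,\beta$.*

**Proof.** We take $f=0$ throughout, and $s=\lceil4/\delta\rceil$. In case (a), put $K=1$ and $\xi=(y,\eta)$. In case (b), define $K\ge1$ by
$$\beta(3\alpha+\Delta)=3\alpha+\Delta/K,$$
and put $\xi=(y,(\eta^r)_{r\in R})$. In both cases $n_0\le n^2$. Let $\xi^\omega$ consist of the edge incidence vector of the backbone $\omega$ and its routing costs. These costs are $L_0=\sum_{(o,d)\in R}\alpha c_{od}$ in case (a), and $3\alpha$ for each commodity in case (b).

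We first show that $\xi^\omega\in\mathcal P$. The set $\mathcal P$ is a polyhedron, it is nonempty because $v(Q)\le\mathrm{opt}$, and it is closed under increasing coordinates. So if $\xi^\omega\notin\mathcal P$, some linear function with nonnegative coefficients has an infimum over $\mathcal P$ that exceeds its value at $\xi^\omega$.

In case (b), these coefficients are a choice of $(g,w)$. In case (a), the hypothesis with $g=0$ shows that $\eta\ge0$ on $\mathcal P$. We may therefore increase the coefficient of $\eta$ slightly and rescale it to 1, and the other coefficients are then a choice of $g$. In either case $v(Q)$ exceeds the cost of the feasible backbone $\omega$. This contradicts $v(Q)\le\mathrm{opt}$.

Now fix $(r,X,Y)$ and write $F=F(r,X,Y)$. Set $g_e=\Delta$ for $e\in F$ and $g_e=0$ otherwise.

In case (a), Lemma 1 gives $v(GP)\ge L_0+\Delta$. Hence the affine function
$$(\eta-L_0)/\Delta+y(F)-1$$
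is nonnegative on $\mathcal P$. Its value at $\xi^\omega$ is $\kappa-1$.

In case (b), give demand 1 to $r$ and demand 0 to the other commodities. Lemma 1 gives $v(GP)\ge3\alpha+\Delta$, so $v(Q)\ge3\alpha+\Delta/K$. Hence
$$K(\eta^r-3\alpha)/\Delta+K\,y(F)-1$$
is nonnegative on $\mathcal P$. Its value at $\xi^\omega$ is $K\kappa-1$.

Lemma 5 and Proposition 1 give $m+n^2+1\ge\ell^4/\Gamma$, so $m=\Omega(n^4)$. In particular, $\ln(2M)=O(\log m)$. If $m\le\exp(n^{1-\delta})$, then $(\ell/\ln(2M))^s=\Omega(n^{\delta s})=\Omega(n^4)$. The second bound of Proposition 1 becomes
$$N+n^2+1=\Omega(n^4/\log^2m).$$
The right side is $\Omega(n^{2+2\delta})$, so the term $n^2+1$ can be dropped. ∎

For $\gamma=\theta=1$ and the usual discount factors $\alpha=0.2$, $0.5$ and $0.8$, the thresholds for $\beta$ in case (b) are $3/5$, $3/4$ and $12/13$.

**Corollary 1.** *Under either hypothesis of Theorem 1:*

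- *a relaxation with polynomially many inequalities has $\Omega(n^4/\log^2n)$ variables;*
- *a relaxation with $O(n^3)$ variables has $\exp(\Omega(\sqrt n))$ inequalities;*
- *a relaxation with $O(n^2)$ variables has at least $\exp(n^{1-o(1)})$ inequalities.*

**Proof.** The first claim is immediate. For the second, take $\delta=1/2$. Then either $m>\exp(\sqrt n)$ or $\log^2m=\Omega(n)$. For the third, $m\le\exp(n^{1-\delta})$ would give $N=\Omega(n^{2+2\delta})$. So for every fixed $\delta$, this bound on $m$ fails once $n$ is large. ∎

**Remark 2.** The proof uses $v(Q)\le\mathrm{opt}$ only to compare $v(Q)$ with the costs of the backbones $\omega$. These backbones are connected, and every origin and destination is a hub. Every commodity enters the backbone at its origin, uses three interhub edges, and leaves at its destination. Theorem 1 therefore also holds for relaxations of the GHLP with any of the following requirements: single allocation, a connected backbone, no access or distribution arcs between two hubs, or a limit of $b\ge3$ interhub edges per path.

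## 5. Extension to fixed-charge network design

Direct the $3\ell^2$ edges of $E_0$ from each layer to the next, and let $\emptyset\ne R\subseteq O\times D$. Given arc costs $g\ge0$, consider the problem of finding a cheapest set of arcs that contains an $o$–$d$ path for every $(o,d)\in R$. This is uncapacitated fixed-charge network design with zero routing costs.

The multicommodity flow formulation $MCF$ sends a separate unit flow for each commodity under the capacities $y$. Its size is $O(|R|\ell^2)$. Relaxations are defined as in Definition 1, with objective $g\cdot y(q)$, and may depend on $R$.

**Theorem 2.** *There is a polynomial $\Gamma$ with the following property. Let $K\geq1$. If a relaxation with $N$ variables and $m$ inequalities satisfies $v(Q)\ge v(MCF)/K$ for all $g\ge0$, then*
$$m+3\ell^2+1\ \ge\ \frac{|R|\,\ell^2}{\Gamma(K)} .$$
*If $K$ is constant and $m$ is polynomial in $\ell$, then also $N+3\ell^2+1=\Omega(|R|\ell^2/\log^2\ell)$.*

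**Proof.** Take $s=5$ and $\xi=y$, so that $n_0=3\ell^2$. Every backbone $\omega$ is a feasible set of arcs. Its incidence vector therefore belongs to $\mathcal P$, by the separation argument in the proof of Theorem 1.

Let $g$ be the indicator of $F_0=F(r,X,Y)\cap E_0$. Every $o$–$d$ path meets $F_0$, so $v(MCF)\ge1$. Thus $K\,y(F_0)-1$ is nonnegative on $\mathcal P$, and it equals $K\kappa-1$ at the backbone $\omega$. Lemma 5 and Proposition 1 give both bounds, since $(\ell/\log\ell)^5=\Omega(\ell^4)$. ∎

For $R=O\times D$, the size $\Theta(n^4)$ of $MCF$ is thus optimal among all formulations that retain a constant fraction of its bound. A formulation with $O(n^{4-\delta})$ inequalities, where $0<\delta\le2$, loses a factor $n^{\Omega(\delta)}$ for some arc costs.

For $R=\{o\}\times D$, the problem is the directed Steiner tree problem. Theorem 2 then shows that the cubic size of its flow formulation [21] is optimal in the same sense.

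## 6. Conclusions

When interhub edges have setup costs and paths may contain three of them, the 4-index formulation is essentially the smallest linear formulation with its LP bound. Its number of inequalities is optimal up to a constant. Among polynomial-size formulations, its number of variables is optimal up to a factor $O(\log^2n)$. In particular, no polynomial family of valid inequalities, supermodular or otherwise, brings a 2- or 3-index formulation up to this bound. The extension proposed in [11] must give up either the bound or the polynomial number of constraints.

These are worst-case statements about the whole family of constraints of a formulation. They do not prevent a cutting-plane method from needing few cuts for a particular objective.

Three questions remain open. The first is the optimal size when paths are limited to two interhub edges. The second is the correct power of the logarithm in the number of variables. The third is the exact dependence on $K$ in Theorem 2.
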